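\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vk}{\mathbf{k}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vn}{\mathbf{n}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
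\newcommand{\vz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}

\title{A Logarithmic Lower Bound for the Last Iterate of\\ Constant-Step Proximal SGD on the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With i.i.d.\ sampling and a constant step size of order $1/\sqrt T$, the last iterate of proximal SGD has expected error $O(\ln T/\sqrt T)$. On unregularized least squares the logarithm can be removed. We prove that an $\ell_1$ penalty is enough to make it necessary. For each large $T$ we construct a Lasso instance, with bounded features and responses bounded in mean square, on which the method starts at the solution and ends with error $\Omega(\ln T/\sqrt T)$. The same holds for the randomized incremental proximal method. This matches the upper bounds of Vaidyan, Friedlander and Alacaoglu on their motivating example. The instance depends on $T$ and the step size, has dimension polynomial in $T$, and contains rare large responses. The proof builds a polytope on which projected SGD with bounded i.i.d.\ linear losses loses a logarithm, and then makes soft thresholding simulate the projection onto it.
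\end{abstract}

\section{Introduction}

Sparse regression on large data sets is often carried out one sample at a time. The underlying problem is the Lasso,
\begin{equation}\label{eq:lasso}
\min_{\vx\in\R^d}\ h(\vx):=f(\vx)+g(\vx),\qquad f=\frac1N\sum_{i=1}^Nf_i,\quad f_i(\vx)=\tfrac12(\ip{\va_i}{\vx}-b_i)^2,\quad g(\vx)=\lambda\|\vx\|_1 .
\end{equation}
Proximal SGD draws independent uniform indices $i_t$ and computes
\begin{equation}\label{eq:spgd}
\vx_{t+1}=\prox_{\tau g}(\vx_t-\tau\nabla f_{i_t}(\vx_t)).\tag{SPGD}
\end{equation}
The randomized incremental proximal method \cite{Ber} also draws an independent uniform coordinate $j_t$. With $g_j(\vx)=\lambda|x^{(j)}|$, its update is
\begin{equation}\label{eq:ripm}
\vx_{t+1}=\prox_{\tau d\,g_{j_t}}(\vx_t-\tau\nabla f_{i_t}(\vx_t)).\tag{RIPM}
\end{equation}
One usually returns the last iterate, in part because averaging destroys the zeros created by thresholding.

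Vaidyan, Friedlander and Alacaoglu \cite{VFA} analyzed this output for arbitrary convex $L$-smooth $f_i$ and an arbitrary closed convex $g$. Let $D_*$ be the distance from $\vx_0$ to the solution set, and let $\sigma_*^2=\E\|\nabla f_i(\vx^*)\|^2$. For \eqref{eq:spgd} with $\tau=1/(3L\sqrt T)$, their Theorem~3.1 states that
\begin{equation}\label{eq:upper}
\E[h(\vx_{T+1})-h^*]\le\frac9{\sqrt T}\Big[LD_*^2+\frac{h(\vx_0)-h^*}{\sqrt T}+\frac{\sigma_*^2}L\Big(\frac1T+4\ln(T+1)\Big)\Big].
\end{equation}
Their Theorem~4.1 is a similar bound for \eqref{eq:ripm} with $\tau=1/(5L\sqrt T)$. In our setting it has $\sigma_*^2+4d^2\lambda^2$ in place of $\sigma_*^2$.

\paragraph{The classical example.} The Lasso is the example that motivates \cite{VFA}, and it is a natural place to look for an improvement of \eqref{eq:upper}. Its gradients are affine, and its only nonlinearity acts on one coordinate at a time. When $\lambda=0$, a short calculation removes the logarithm in every dimension (Proposition~\ref{prop:ls}). In the Lasso experiment of \cite{VFA}, the last iterate even beats the average, whose guarantee has no logarithm. We show that the logarithm in \eqref{eq:upper} nevertheless cannot be removed for the Lasso.

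We establish the following results for constant step sizes. All hard instances depend on the horizon and the step size, and their dimension grows polynomially with the horizon.
\begin{itemize}
\item At the step sizes of \cite{VFA} and for large $T$, there is a Lasso instance with $\|\va_i\|^2\le L$ and $\frac LN\sum_ib_i^2\le\sigma^2$ on which \eqref{eq:spgd} and \eqref{eq:ripm}, started at the solution, end with error $\Omega(\sigma^2\ln T/(L\sqrt T))$ with probability at least $9/10$ (Theorem~\ref{thm:lasso}).
\item Retuning does not restore the optimal rate. Over such instances with $D_*\le D$, every constant step size gives \eqref{eq:spgd} worst-case expected error $\Omega(\sigma D\sqrt{\ln T/T})$ for large $T$ (Corollary~\ref{cor:tune}).
\item Along the way, we show that a logarithm is necessary for projected SGD with bounded i.i.d.\ \emph{linear} losses, and for the stochastic proximal point method with Lipschitz losses (Corollary~\ref{cor:spp}).
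\end{itemize}

\paragraph{A note on presentation.} The Lasso instance imitates a random walk projected onto a polytope. We therefore construct the polytope first, in Section~\ref{sec:proj}, and turn to the Lasso in Section~\ref{sec:lasso}. The second section uses the first only through the statement of Theorem~\ref{thm:poly}. The appendices contain the full proofs.

\section{Problem setting and main assumptions}

\begin{assumption}[Normalized data]\label{as:data}
In \eqref{eq:lasso}, we have $\lambda\ge0$, $\|\va_i\|^2\le L$ for all $i$, and $\frac LN\sum_{i=1}^Nb_i^2\le\sigma^2$.
\end{assumption}

Each $f_i$ is then convex and $L$-smooth, and
\[
\sigma_*^2\le2Lf(\vx^*)\le2Lh(\vx^*)\le2Lh(0)\le\sigma^2 .
\]
Thus the bounds of \cite{VFA} apply with these values of $L$ and $\sigma$.

\paragraph{Notation.} Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We write $\E_t$ for expectation conditional on the first $t$ iterations, $\ind\{\cdot\}$ for an indicator, $\one$ for the all-ones vector, and $\vx_-$ for the negative part of $\vx$.

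\subsection{The role of the regularizer}

The next statement comes from the standard bias--variance decomposition for least squares, as used for example in \cite{BM}. We record it for comparison and prove it in Appendix~\ref{app:ls}.

\begin{proposition}[No logarithm without a penalty]\label{prop:ls}
Let Assumption~\ref{as:data} hold with $\lambda=0$, and let $0<\tau\le1/(2L\sqrt T)$. Then \eqref{eq:spgd} satisfies $\E[h(\vx_T)-h^*]\le D_*^2/(\tau T)+3\tau\sigma^2$.
\end{proposition}

Averaging also avoids the logarithm, for every $\lambda$. Indeed, for $\tau<1/(2L)$, \cite[Lemma~3.2]{VFA} gives
\[
\E[h(\vx_{t+1})-h^*]\le4\tau L\,\E[h(\vx_t)-h^*]+\tfrac1{2\tau}\E\big[\|\vx_t-\vx^*\|^2-\|\vx_{t+1}-\vx^*\|^2\big]+2\tau\sigma_*^2 .
\]
If $\vx_0=\vx^*$ and $\tau L\le1/8$, summation yields
\begin{equation}\label{eq:avg}
\frac1T\sum_{t=1}^T\E[h(\vx_t)-h^*]\le4\tau\sigma^2 .
\end{equation}
A hard instance must therefore use the penalty to keep the error small at most times and raise it just before time $T$. The samples have the same law at every iteration, so only the iterate can record that time $T$ is near. Our construction stores this information in the order in which the samples have arrived.

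\subsection{Related work}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
& Problem and method & Randomness & Logarithm\\
\midrule
\cite{VFA} & smooth plus convex, proximal methods & i.i.d.\ losses & in the upper bound\\
\cite{HLPR,ZG} & Lipschitz, subgradient method & none & necessary\\
\cite{CR} & smooth plus convex, proximal SGD & law may vary with time & necessary\\
\cite{CC} & Lipschitz, fixed dimension & i.i.d.\ losses & removable\\
Section~\ref{sec:proj} & linear, projected SGD & i.i.d.\ losses & necessary\\
Section~\ref{sec:lasso} & Lasso, proximal methods & i.i.d.\ rows & necessary\\
\bottomrule
\end{tabular}
\caption{The last-iterate logarithm in related settings.}\label{tab}
\end{table}

Table~\ref{tab} lists the closest results.

\subsubsection{SGD world}
For unconstrained smooth problems, \cite{ASSK,GCKP} prove $O(\ln T/\sqrt T)$ bounds without bounded variance, and \cite[Remark~3.6]{GCKP} asks whether the logarithm is needed. Schliserman and Koren \cite{SK} obtain bounds with polylogarithmic losses for all step sizes below $2/L$.

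The lower bounds of Harvey et al.\ \cite{HLPR} and Zamani and Glineur \cite{ZG} use deterministic subgradient steps that increase the objective. That mechanism is unavailable here, since a deterministic proximal gradient step with $\tau\le1/L$ never does so. Beretta, Cesari and Colomboni \cite{BCC} prove a scalar lower bound with i.i.d.\ noise for the subgradient method with decreasing steps.

The closest lower bound is due to Condat and Richt\'arik \cite{CR}, who extend a result of Grimmer and Shen. They find the exact worst case of proximal SGD under bounded variance, which contains a logarithm for constant steps. Their objective is built from Huber and $\ell_1$ terms, and their oracle may choose a different error distribution at each iteration. Their result therefore does not cover i.i.d.\ sampling from a fixed data set, which is the model of \cite{VFA} and of this paper.

\subsubsection{Proximal point world}
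Corollary~4.3 of \cite{VFA} gives the rate $O(\ln T/\sqrt T)$ for the stochastic proximal point method with Lipschitz losses. Cesari and Colomboni \cite{CC} remove the logarithm in every fixed dimension, both for this method and for projected SGD. They also give dimension-dependent lower bounds based on subgradient constructions. Corollary~\ref{cor:spp} shows that a dependence on dimension is needed already for linear losses on a polytope, where the two methods coincide.

We use several known ideas. Defining a set as the convex hull of prescribed iterates is the interpolation approach of \cite{THG}. Our compact description of the polytope uses Birkhoff's theorem \cite{Bir}, and its error bound uses the Slater-point argument of Robinson \cite{Rob}. Jaggi \cite{Jag} relates the \emph{solutions} of Lasso and polytope distance problems; we need to relate the \emph{trajectories} of two stochastic algorithms.

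\section{Projected SGD}\label{sec:proj}

\subsection{Statement of the result}

\begin{theorem}[A hard polytope]\label{thm:poly}
There are absolute constants $G\ge1$ and $n_0$ with the following property. Let $n\ge n_0$ be an integer, $\ell=n^{1/3}$ and $m=n^3$. There exist a polytope $C\subset\R^{d_0}$, vectors $\vc_1,\dots,\vc_m$ of norm at most $G$ with mean $\bar\vc$, and a minimizer $\vz_0$ of $\ip{\bar\vc}{\cdot}$ on $C$, such that:
\begin{enumerate}
\item[(i)] If $t\le n$, the labels $i_1,\dots,i_t$ are distinct, and $\vz_s=\proj_C(\vz_{s-1}-\vc_{i_s})$ for $1\le s\le t$, then
\[
\ip{\bar\vc}{\vz_t-\vz_0}\ge\frac13\ln\frac{n+\ell^2}{n+\ell^2-t}.
\]
\item[(ii)] We have $C=M(W)$, where $M$ is linear and $W=\mathcal A\cap\R_+^{d_1}$ for an affine subspace $\mathcal A$. The set $W$ lies in $[0,1]^{d_1}$ and contains a point $\vw^\circ$ whose entries are all at least $1/d_1$. The numbers $d_0$, $d_1$ and $\|M\|$ are at most $n^{O(1)}$.
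\end{enumerate}
\end{theorem}

Part (i) is the lower bound. Part (ii) allows us to transfer it to the Lasso without weakening the logarithm.

\subsection{Proof setup}

We prescribe a point for each sequence of distinct labels and take $C$ to be the convex hull of these points. We then verify that projection moves between them as prescribed. It is convenient to work in a Hilbert space and restrict to a finite-dimensional subspace at the end.

\subsubsection{The construction}
A \emph{history} is a sequence $S=(i_1,\dots,i_t)$ of distinct labels in $\{1,\dots,m\}$, with $0\le t\le n$. Give it a fixed infinite past by setting $i_s=s$ for $s\le0$. The \emph{age} of the label $i_s$ is $t+1-s$, and labels that do not occur have age $\infty$. Thus each positive integer is the age of exactly one label in $I=\{i\in\mathbb Z:i\le m\}$.

For $0\le t\le n$ and $u\ge0$, put
\[
k_t=n+\ell^2-t,\qquad\theta_u=e^{-u/\ell},\qquad\omega_1(u)=-\tfrac94\theta_u^2(1-\theta_u^2),\qquad\omega_2(u)=1-\theta_u^2 .
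\]
Note that $k_t\ge\ell^2$. In $\mathcal L=L^2((0,1),24\,d\xi/\xi)$, define
\[
\phi_t(u)(\xi)=\sum_{p=1}^2\omega_p(u)\,(k_t\xi)^p\ \ind\{\xi\le1/(k_t+u)\}.
\]
At time $t$, a label of age $u$ is represented by
\[
\vp_t(u)=\Big(\Lambda\theta_u,\ \ \Lambda\big(1-\tfrac u{2n}\big)\ind\{u\le t\},\ \ \phi_t(u)\Big)\in\mathcal K:=\R\oplus\R\oplus\mathcal L,\qquad\vp_t(\infty)=0,
\]
where $\Lambda$ is an absolute constant chosen below. We call these components the \emph{timer}, the \emph{counter} and the \emph{stamp}. The number $k_t+u$ does not change as a label ages, so the support of the stamp records when the label arrived.

Two further components depend only on time. The \emph{memory} $\vm_t\in L^2((0,1),d\xi)$ and the \emph{height} $\zeta_t\in\R$ are
\[
\vm_t=-\sum_{s=1}^t\vr_s,\qquad\vr_s(\xi)=\sqrt{2/3}\,(1-3k_s\xi)\,\ind\{\xi\le1/k_s\},\qquad\zeta_t=\frac13\ln\frac{k_0}{k_t}+\frac{\Lambda^2t}{8n}.
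\]
For a history $S$ of length $t$ with ages $(u_i)_{i\in I}$, set
\[
\vz_S=\big((\vp_t(u_i))_{i\in I},\ \vm_t,\ \zeta_t\big).
\]
The first block is square summable because $\|\phi_t(u)\|^2=O(\theta_u^4+k_t^4/(k_t+u)^4)$. Let $C$ be the convex hull of the points $\vz_S$, and let $\vz_0=\vz_\emptyset$. Let $\vc_i$ equal $-(\Lambda,\Lambda,0)$ in slot $i$, equal $1$ in the height coordinate, and vanish elsewhere. Its norm is $G:=(2\Lambda^2+1)^{1/2}$.

\subsubsection{One-iteration analysis}
Let $t\ge1$ and let $S^-$ be $S$ without its last label. Since $\vp_{t-1}(0)=(\Lambda,\Lambda,0)$, we have
\begin{equation}\label{eq:normal}
\vn_S:=\vz_{S^-}-\vc_{i_t}-\vz_S=\Big(\big(\vp_{t-1}(u_i-1)-\vp_t(u_i)\big)_{i\in I},\ \ \vr_t,\ \ -(1+\zeta_t-\zeta_{t-1})\Big).
\end{equation}
The identity $\vz_S=\proj_C(\vz_{S^-}-\vc_{i_t})$ is equivalent to
\begin{equation}\label{eq:goal}
\ip{\vn_S}{\vz_S-\vz_{S'}}\ge0\quad\text{for every history }S'.
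\end{equation}
Let $S'$ have length $t'$ and ages $(u_i')$. Write $k=k_t$, $k'=k_{t'}$, $\theta_\infty=0$, and
\[
\psi_t(u)=\phi_{t-1}(u-1)-\phi_t(u),\qquad J(k,k')=\sum_{u\ge1}\ip{\psi_t(u)}{\phi_{t'}(u)},\qquad\Delta=\sum_{i\in I}(\theta_{u_i}-\theta_{u_i'})^2 .
\]
The following lemmas hold with an absolute constant $A$, which does not depend on $\Lambda$. The first compares an arbitrary pair of histories with the sum $J$, in which ages are aligned. The second estimates that sum.

\begin{lemma}[Alignment]\label{lem:align}
$\displaystyle\sum_{i\in I}\ip{\psi_t(u_i)}{\phi_{t'}(u_i')}\le J(k,k')+A\Delta/\ell$.
\end{lemma}

\begin{lemma}[Logarithmic gain]\label{lem:gain}
$\displaystyle J(k,k)-J(k,k')+\ip{\vr_t}{\vm_t-\vm_{t'}}\ge\frac13\ln\frac{k'}k-\frac{A|t-t'|}n$.
\end{lemma}

In \eqref{eq:goal}, the term $\frac13\ln(k'/k)$ pays for the logarithmic part of the height. For $\Lambda^2=8(A+1)$, the timer absorbs the error in Lemma~\ref{lem:align} and the counter absorbs the error in Lemma~\ref{lem:gain}. Appendix~\ref{app:proj} gives the details.

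\subsection{Corollary for projected SGD and the stochastic proximal point method}

\begin{corollary}\label{cor:spp}
Let $T\ge n_0$ and $\tau,\sigma>0$. Consider either of the following methods with step size $\tau$:
\begin{enumerate}
\item[(a)] projected SGD on a polytope, with linear losses whose gradients have norm at most $\sigma$;
\item[(b)] the method $\vx_{t+1}=\prox_{\tau g_{j_t}}(\vx_t)$, with convex $\sigma$-Lipschitz losses $g_j$.
\end{enumerate}
There is an instance with $T^3$ uniformly sampled losses, in dimension $T^{O(1)}$, on which the method starts at a minimizer of the mean loss and has error at least $\tau\sigma^2\ln T/(36G^2)$ after $T$ steps, with probability at least $1-1/T$.
\end{corollary}

In particular, the logarithms in Corollaries~3.4 and~4.3 of \cite{VFA} are necessary in bounds that do not depend on the dimension.

\section{Proximal SGD on the Lasso}\label{sec:lasso}

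\subsection{Statement of the result}

\begin{theorem}[Lower bound for the Lasso]\label{thm:lasso}
There are absolute constants $c>0$ and $Q_0$ with the following property. Let $L,\sigma,\tau>0$ and let $T$ be an integer such that
\[
Q:=\min\{\tau LT,\ 1/(\tau L)\}\ge Q_0 .
\]
There is an instance of \eqref{eq:lasso} that satisfies Assumption~\ref{as:data}, has $d\le Q$ and $d\lambda\le\sigma$, and has a unique solution $\vx^*$, such that each of \eqref{eq:spgd} and \eqref{eq:ripm}, started at $\vx_0=\vx^*$, satisfies
\[
\mathbb P\big(h(\vx_T)-h^*\ge c\,\tau\sigma^2\ln Q\big)\ge9/10 .
\]
\end{theorem}

For $\tau=1/(3L\sqrt T)$ and $T+1$ iterations, we have $Q\ge\sqrt T/3$. Combining the theorem with \eqref{eq:upper}, the worst-case expected error of \eqref{eq:spgd} under Assumption~\ref{as:data}, started at a solution, is
\[
\Theta\Big(\frac{\sigma^2\ln T}{L\sqrt T}\Big).
\]
Since $d\lambda\le\sigma$, the theorem likewise matches \cite[Theorem~4.1]{VFA} for \eqref{eq:ripm}. By \eqref{eq:avg} and convexity, the last iterate of \eqref{eq:spgd} is worse in expectation than the averaged iterate by a factor $\Omega(\ln T)$ on the same instance.

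\subsection{Proof setup}

The data have two kinds of rows. Rare \emph{outliers} move the iterate by approximately $-\vc_i$. Between two outliers, many \emph{regular} rows and thresholding steps bring it close to its projection onto $C$. We first work with step size $1$ and rescale at the end.

\subsubsection{The distance to a polytope as a Lasso objective}
Let $\ell$ be a large integer and apply Theorem~\ref{thm:poly} with $n=\ell^3$. Call a point \emph{admissible} if its distance to $C$ is at most $2nG$. Translate $C$ and $\vz_0$ by a multiple $n^{O(1)}$ of $\one$ so that all admissible points have nonnegative entries. This preserves part (i) of the theorem and makes $M$ affine. Fix $B=n^{O(1)}$ that is at least $4$, $d_0$, $d_1$, $2nG$, the Lipschitz constant of $M$, and the norm of every point of $C$.

Let $F(\vy)=\frac12\dist(\vy,C)^2$, so that $\nabla F(\vy)=\vy-\proj_C(\vy)$. A \emph{lift} of an admissible point $\hat\vy$ is a vector
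\[
\hat\vx=(\hat\vy,\hat\vw/B^2)\quad\text{with }\hat\vw\in W\text{ and }M(\hat\vw)=\proj_C(\hat\vy).
\]
Lifts are nonnegative and have norm at most $3B$. The second blocks of any two lifts differ by at most $\sqrt{d_1}/B^2\le1/n$.

Set $\hat\vy_0=\vz_0-\bar\vc/n$ and fix a lift $\hat\vx_0$. Optimality of $\vz_0$ gives $\proj_C(\hat\vy_0)=\vz_0$. For $\vx=(\vy,\vv)\in\R^d$, where $d=d_0+d_1$, define
\begin{equation}\label{eq:Phi}
\Phi(\vx)=\frac12\|\vy-M(B^2\vv)\|^2+\frac{B^{12}}2\dist(B^2\vv,\mathcal A)^2+\frac{\|\vx-\hat\vx_0\|^2}{2B^4}+B^6\big(\|\vx\|_1-\ip\one\vx\big).
\end{equation}
The last term equals $2B^6\|\vx_-\|_1$. It enforces the inequalities that define $W$.

\begin{lemma}[Lifted distance]\label{lem:lift}
If $\hat\vx$ is a lift of an admissible point $\hat\vy$, then for every $\vx=(\vy,\vv)$,
\[
\Phi(\hat\vx)=F(\hat\vy)+\frac{\|\hat\vx-\hat\vx_0\|^2}{2B^4},\qquad
\Phi(\vx)\ge F(\hat\vy)+\ip{\nabla F(\hat\vy)}{\vy-\hat\vy}+\frac{\|\vx-\hat\vx_0\|^2-1}{2B^4}.
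\]
\end{lemma}

\subsubsection{The data}
Set
\[
\beta=\frac{n-\ell^2}T,\qquad\alpha=n\beta,\qquad\varepsilon=\frac{\tau L}{G^2},\qquad\lambda=\alpha B^6 .
\]
Expand the first three terms of \eqref{eq:Phi} in coordinates. This writes their sum as $\chi_1+\dots+\chi_{2d}$, where each $\chi_j$ is half the square of an affine function. Add
\[
\chi_0(\vx)=\frac1{2n\varepsilon}\big(1-n\varepsilon B^6\ip\one\vx\big)^2 .
\]
The sampled loss is
\[
\begin{array}{lll}
\text{outlier }i\in\{1,\dots,m\}:&\frac1{2\varepsilon}(1+\varepsilon\ip{\vc_i}\vy)^2&\text{with probability }\beta/m,\\[2mm]
\text{regular row }j\in\{0,\dots,2d\}:&\frac{\alpha(2d+1)}{1-\beta}\,\chi_j(\vx)&\text{with probability }(1-\beta)/(2d+1).
\end{array}
\]
These probabilities are rational, so repeating rows gives an instance of \eqref{eq:lasso} with uniform sampling. Its objective is
\begin{equation}\label{eq:h}
h(\vx)=\frac\beta\varepsilon+\beta\ip{\bar\vc}\vy+\alpha\Psi(\vx),\qquad
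\Psi(\vx)=\Phi(\vx)+\frac{n\varepsilon B^{12}}2\ip\one\vx^2+\frac\varepsilon{2nm}\sum_{i=1}^m\ip{\vc_i}\vy^2 .
\end{equation}

In the proofs, $P$ denotes a fixed power of $n$ that may change from line to line. Only finitely many such powers occur, and their exponents are absolute. We choose $\ell=\lfloor Q^\gamma\rfloor$, with an absolute $\gamma>0$ so small that $B^{20}\le Q$ and $n^4P\le Q$ for all of them. Since $T\ge Q^2$ and $\alpha\le n^2/T$, this gives
\begin{equation}\label{eq:par}
\beta\le\alpha\le\tfrac12,\qquad\varepsilon\le B^{-20},\qquad P\alpha\le\tau L,\qquad P\alpha^2\le1/T .
\end{equation}

\subsubsection{Trajectory reduction}
Let $\nu_t$ count the outliers in the first $t$ iterations. Let $\vz_0,\vz_1,\dots$ be the projected walk of Theorem~\ref{thm:poly}(i), driven by the labels of successive outliers.

\begin{lemma}[Simulation]\label{lem:sim}
The objective \eqref{eq:h} has a unique minimizer $\vx^*$. Let $\vx_t=(\vy_t,\vv_t)$ be generated by \eqref{eq:spgd} or \eqref{eq:ripm}, with step size $1$ and $\vx_0=\vx^*$. Then
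\[
\E\big[\|\vy_T-\vz_{\nu_T}\|\,\ind\{\nu_T\le n\}\big]=O(1).
\]
\end{lemma}

The count $\nu_T$ fluctuates by about $\sqrt n$. Theorem~\ref{thm:poly} keeps the error of the walk at order $\ln n$ throughout a window of length $\ell^2=n^{2/3}$, which is much longer. This yields Theorem~\ref{thm:lasso}; see Appendix~\ref{app:lasso}.

\subsection{Corollary for tuned step sizes}

\begin{corollary}\label{cor:tune}
Fix $L,\sigma,D>0$. For all sufficiently large $T$ and every $\tau>0$, there are an instance satisfying Assumption~\ref{as:data} and a starting point with $D_*\le D$ for which \eqref{eq:spgd} has
\[
\E[h(\vx_T)-h^*]=\Omega\big(\sigma D\sqrt{\ln T/T}\big).
\]
\end{corollary}

\subsection{Extension to graph-guided regularizers}

Take a graph consisting of $d$ disjoint edges, with scalar node variables $o_1,\dots,o_{2d}$, and substitute $x^{(j)}=(o_{2j-1}-o_{2j})/\sqrt2$. Together with the normalized sums over the edges, this is an orthogonal change of coordinates. Neither algorithm changes the sums. Hence the lower bound of Theorem~\ref{thm:lasso} also holds for the network Lasso penalty $\frac\lambda{\sqrt2}\sum_j|o_{2j-1}-o_{2j}|$, with \eqref{eq:ripm} sampling one edge per iteration. The losses couple different nodes, so this does not cover the node-separable setting of BlockProx in \cite{VFA}.

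\section{Conclusions and Perspectives}

The logarithm in the last-iterate bounds of \cite{VFA} is attained by squared losses with an $\ell_1$ penalty, under i.i.d.\ sampling and from an optimal starting point. Without the penalty, it is absent.

Our instances have growing dimension, and their responses are bounded only in mean square. We do not know whether uniformly bounded responses remove the logarithm for the Lasso. We also leave open the node-separable network Lasso, and whether i.i.d.\ sampling attains the leading constant that \cite{CR} finds for general noise.

\appendix

\section{Proofs for Section~\ref{sec:proj}}\label{app:proj}

Since $k_{t-1}+(u-1)=k+u$, we have
\begin{equation}\label{eq:psi}
\psi_t(u)(\xi)=\sum_{p=1}^2\big[\omega_p(u-1)(1+1/k)^p-\omega_p(u)\big](k\xi)^p\ \ind\{\xi\le1/(k+u)\}.
\end{equation}
For $p,q\in\{1,2\}$, define
\[
\Gamma_{pq}(u,u')=\frac{k^pk'^q}{\max\{k+u,\,k'+u'\}^{p+q}},
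\]
with value $0$ if either age is infinite. The inner product in $\mathcal L$ of $(k\xi)^p\,\ind\{\xi\le1/(k+u)\}$ and $(k'\xi)^q\,\ind\{\xi\le1/(k'+u')\}$ is $\frac{24}{p+q}\Gamma_{pq}(u,u')$. Because $k,k'\ge\ell^2$, each $\Gamma_{pq}$ takes values in $[0,1]$ and is $(4/\ell^2)$-Lipschitz in each finite argument.

\subsection{Proof of Lemma~\ref{lem:align}}
Substitute the formulas for $\omega_1,\omega_2$ in \eqref{eq:psi}. For $a\in\{2,4\}$ we have $\theta_{u-1}^a=e^{a/\ell}\theta_u^a$ and $e^{a/\ell}(1+1/k)^p-1=O(1/\ell)$. The only term without a factor $\theta_u$ has coefficient $(2k+1)/k^2$, which is also $O(1/\ell)$. Hence
\begin{equation}\label{eq:expand}
\ip{\psi_t(u)}{\phi_{t'}(u')}=\frac{6(2k+1)}{k^2}\Gamma_{22}(u,u')+\frac1\ell\sum_{p,q,a,b}\kappa_{pqab}\,\theta_u^a\theta_{u'}^b\,\Gamma_{pq}(u,u').
\end{equation}
Here $(a,b)$ ranges over $\{0,2,4\}^2\setminus\{(0,0)\}$, we set $0^0=1$, and the coefficients $\kappa_{pqab}=O(1)$ do not depend on $u,u'$. For each term, we compare the sum over the pairs $(u_i,u_i')$ with the sum over the pairs $(u,u)$.

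\emph{The first term.} Write $\Gamma_{22}(u,u')=\min\{X(u),X'(u')\}$, where $X(u)=k^2k'^2(k+u)^{-4}$ and $X'(u)=k^2k'^2(k'+u)^{-4}$. Both sequences decrease. For every $s>0$,
\[
\#\{i:\Gamma_{22}(u_i,u_i')>s\}\le\min\big\{\#\{u:X(u)>s\},\ \#\{u:X'(u)>s\}\big\}=\#\{u:\Gamma_{22}(u,u)>s\}.
\]
Integrating over $s$ gives $\sum_i\Gamma_{22}(u_i,u_i')\le\sum_{u\ge1}\Gamma_{22}(u,u)$.

\emph{The other terms.} Fix $a,b$ and $\Gamma=\Gamma_{pq}$. The polynomial $x^ay^b-\frac a{a+b}x^{a+b}-\frac b{a+b}y^{a+b}$ vanishes together with its gradient on the diagonal. It is therefore $O((x-y)^2)$ on $[0,1]^2$.

For finite integer ages, we have $|u-u'|\le|u-u'|^2$ and $|\theta_u-\theta_{u'}|\ge\frac12\theta_u\min\{1,|u-u'|/\ell\}$. Since $a+b\ge2$, it follows that
\[
\theta_u^{a+b}|\Gamma(u,u')-\Gamma(u,u)|\le\theta_u^2\min\{1,\,4|u-u'|/\ell^2\}\le16(\theta_u-\theta_{u'})^2 .
\]
The outer inequality is immediate if either age is infinite. The same bound holds for $\theta_{u'}^{a+b}|\Gamma(u,u')-\Gamma(u',u')|$. Consequently,
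\[
\theta_u^a\theta_{u'}^b\Gamma(u,u')=\frac a{a+b}\theta_u^{a+b}\Gamma(u,u)+\frac b{a+b}\theta_{u'}^{a+b}\Gamma(u',u')+O\big((\theta_u-\theta_{u'})^2\big).
\]
Sum over all labels. Each finite age occurs exactly once in each history, so
\[
\sum_i\theta_{u_i}^a\theta_{u_i'}^b\Gamma(u_i,u_i')=\sum_{u\ge1}\theta_u^{a+b}\Gamma(u,u)+O(\Delta).
\]
All these series converge absolutely. Inserting the two comparisons in \eqref{eq:expand} proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:gain}}
\emph{The stamps.} Fix $k$ and regard $k'\ge\ell^2$ as a real variable. Put $K=\max\{k,k'\}$ and $E_{pq}(u)=k^pk'^q/(K+u)^{p+q}$. By \eqref{eq:psi}, $J=J_1-J_2$, where
\begin{align*}
J_1&=\sum_{p,q}\frac{24}{p+q}\big[(1+1/k)^p-1\big]\sum_{u\ge1}\omega_p(u-1)\,\omega_q(u)\,E_{pq}(u),\\
J_2&=\sum_{p,q}\frac{24}{p+q}\sum_{u\ge1}\big[\omega_p(u)-\omega_p(u-1)\big]\omega_q(u)\,E_{pq}(u).
\end{align*}
We simplify these expressions while tracking their derivatives in $k'$. For $k'\ne k$, the derivative $\dot E_{pq}=\partial_{k'}E_{pq}$ satisfies
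\[
|\dot E_{pq}(u)|=O\big(K/(K+u)^2\big),\qquad|\partial_u\dot E_{pq}(u)|=O\big(K/(K+u)^3\big).
\]
These bounds also justify termwise differentiation.

In $J_1$, replace $\omega_p(u-1)\omega_q(u)$ by $\ind\{p=q=2\}$. The absolute differences sum to $O(\ell)$, so the derivative changes by $O(\ell/(kK))$. What remains is $6(2/k+1/k^2)\sum_{u\ge1}E_{22}(u)$. Replace this by
\[
\frac{12}k\int_0^\infty E_{22}(u)\,du=\frac{4kk'^2}{K^3}.
\]
The derivative changes by $O(1/k^2+1/(kK))$.

In $J_2$, we have $|\omega_p(u)-\omega_p(u-1)|=O(\theta_u^2/\ell)$. Replacing $E_{pq}(u)$ by $E_{pq}(0)$ therefore changes the derivative by $O(\sum_uu\theta_u^2/(\ell K^2))=O(\ell/K^2)$. Next, $\omega_q$ is $O(1/\ell)$-Lipschitz and $\omega_p$ has total variation $O(1)$, so
\[
\sum_{u\ge1}[\omega_p(u)-\omega_p(u-1)]\,\omega_q(u)=\int_0^\infty\omega_q\,d\omega_p+O(1/\ell).
\]
Replacing the sum by the integral changes the derivative by $O(1/(\ell K))$. Since $\omega_1=-\frac94\omega_2(1-\omega_2)$ and $\omega_2$ increases from $0$ to $1$,
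\[
\int\omega_1\,d\omega_1=0,\qquad\int\omega_2\,d\omega_2=\frac12,\qquad\int\omega_1\,d\omega_2=-\frac38,\qquad\int\omega_2\,d\omega_1=\frac38 .
\]

Every error above is $O(1/\ell^3)=O(1/n)$, because $k,K\ge\ell^2$. All the functions are continuous at $k'=k$. Hence $J-J_0$ is $O(1/n)$-Lipschitz in $k'$, where, with $\rho=k'/k$,
\[
J_0(k,k')=\frac{4kk'^2}{K^3}-\frac{3k^2k'^2}{K^4}+\frac{3k^2k'}{K^3}-\frac{3kk'^2}{K^3}
=\begin{cases}1/\rho,&\rho\ge1,\\3\rho-2\rho^2,&\rho\le1.\end{cases}
\]
As $|k-k'|=|t-t'|$, we obtain
\begin{equation}\label{eq:stamp}
J(k,k)-J(k,k')=1-J_0(k,k')+O(|t-t'|/n).
\end{equation}

\emph{The memory.} Direct integration gives $\ip{\vr_t}{\vr_s}=\Pi(k_s)$, where
\[
\Pi(j)=\frac{\min\{k,j\}}{\max\{k,j\}^2}-\frac1{3\max\{k,j\}} .
\]
This function is Lipschitz with constant $2/k^2\le2/n$. Comparing a sum with an integral gives
\[
\ip{\vr_t}{\vm_t-\vm_{t'}}=-\int_k^{k'}\Pi(j)\,dj+O(|t-t'|/n),\qquad
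-\int_k^{k'}\Pi(j)\,dj=\begin{cases}\frac13\ln\rho-1+1/\rho,&\rho\ge1,\\[1mm]\frac12(1-\rho^2)-\frac13(1-\rho),&\rho\le1.\end{cases}
\]
Add this to \eqref{eq:stamp}. For $\rho\ge1$, the main terms sum to $\frac13\ln\rho$. For $\rho\le1$, they sum to
\[
(1-\rho)\big(\tfrac76-\tfrac32\rho\big)\ge-\tfrac13(1-\rho)\ge\tfrac13\ln\rho .
\]
This proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:poly}}
Set $\Lambda^2=8(A+1)$. We bound the contributions to \eqref{eq:goal} using \eqref{eq:normal}.

Since $\sum_i\theta_{u_i}^2=\sum_i\theta_{u_i'}^2$, the timer contributes
\[
\Lambda^2(e^{1/\ell}-1)\sum_i\theta_{u_i}(\theta_{u_i}-\theta_{u_i'})=\frac{\Lambda^2}2(e^{1/\ell}-1)\Delta\ge\frac{\Lambda^2\Delta}{2\ell}.
\]
At most $\min\{t,t'\}$ labels have both $u_i\le t$ and $u_i'\le t'$, and their ages $u_i'$ are distinct. Thus the counter contributes
\[
\frac{\Lambda^2}{2n}\Big[\sum_{u=1}^t\Big(1-\frac u{2n}\Big)-\sum_{i:\,u_i\le t,\ u_i'\le t'}\Big(1-\frac{u_i'}{2n}\Big)\Big]\ge\frac{\Lambda^2}{4n}\max\{t-t',0\}.
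\]
By Lemmas~\ref{lem:align} and~\ref{lem:gain}, the stamps and the memory together contribute at least
\[
\frac13\ln\frac{k'}k-\frac{A\Delta}\ell-\frac{A|t-t'|}n .
\]
Each increment of $\zeta$ is positive and at most $1/(3\ell^2)+\Lambda^2/(8n)$. For large $n$ this is at most $n^{-1/2}$. The height therefore contributes
\[
-(1+\zeta_t-\zeta_{t-1})(\zeta_t-\zeta_{t'})\ge-\frac13\ln\frac{k'}k-\frac{\Lambda^2(t-t')}{8n}-\frac{|t-t'|}n .
\]
Adding the four bounds gives
\[
\ip{\vn_S}{\vz_S-\vz_{S'}}\ge\Big(\frac{\Lambda^2}2-A\Big)\frac\Delta\ell+\Big(\frac{\Lambda^2}8-A-1\Big)\frac{|t-t'|}n\ge0 .
\]
By induction, the projected walk driven by a history $S$ ends at $\vz_S$. Moreover $\ip{\bar\vc}{\vz_\emptyset}=0$, and $m\ge16n$ gives
\[
\ip{\bar\vc}{\vz_S}\ge\zeta_t-\frac{2\Lambda^2t}m\ge\frac13\ln\frac{k_0}{k_t}\ge0 .
\]
This proves (i) and the optimality of $\vz_0$.

For (ii), note that slots $1,\dots,m$ of every $\vz_S$ and every $\vc_i$ lie in the span of $\{\vp_t(u):0\le u\le t\le n\}$, where $u,t$ are integers. The remaining part of $\vz_S$ depends only on the length $t$; call it $\mathbf u_t$. Hence the construction lies in a space of dimension $d_0\le m(n+1)^2+n+2$, spanned by these $m$ slot spaces, the vectors $\mathbf u_t$ and the height direction. All $\vp_t(u)$ and $\mathbf u_t$ have norm at most $n^{O(1)}$.

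Let $d_1=(n+1)m^2$. For a tuple $\vw=(X_0,\dots,X_n)$ of $m\times m$ matrices, put $\pi_t=\frac1m\sum_{i,u}X_t(i,u)$. Let $\mathcal A$ consist of the tuples for which $\sum_t\pi_t=1$ and every row and column of $X_t$ sums to $\pi_t$. Define
\[
M(\vw)=\sum_{t=0}^n\Big[\pi_t\mathbf u_t+\sum_{i=1}^m\sum_{u=1}^tX_t(i,u)\,\big(\vp_t(u)\text{ in slot }i\big)\Big].
\]
Birkhoff's theorem states that the doubly stochastic matrices form the convex hull of the permutation matrices. So $W=\mathcal A\cap\R_+^{d_1}$ is the convex hull of the tuples in which one matrix is a permutation matrix and the others vanish. The map $M$ sends these tuples onto the set of points $\vz_S$. Thus $M(W)=C$, $W\subset[0,1]^{d_1}$ and $\|M\|\le n^{O(1)}$. Finally, take all entries of $\vw^\circ$ equal to $1/(m(n+1))$.\qed

\subsection{Proof of Corollary~\ref{cor:spp}}
Take $n=T$. The sampled labels are distinct with probability at least $1-n^2/m=1-1/T$. On this event, $\ip{\bar\vc}{\vz_T-\vz_0}\ge\frac13\ln\ell=\frac19\ln T$.

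For (b), set $g_j=\ip{\vc_j}\cdot+G\dist(\cdot,C)$. These functions are $2G$-Lipschitz, and $\vz_0$ minimizes their mean because $\|\bar\vc\|\le G$. If $\vz\in C$, then $\dist(\vz-\vc_j,C)\le G$, so $\prox_{g_j}(\vz)=\proj_C(\vz-\vc_j)$. Both methods with step size $1$ therefore follow the projected walk.

Put $s=\tau\sigma/(2G)$. Replace $C$ by $sC$ and each loss $\varphi$ by $\frac{s^2}\tau\varphi(\cdot/s)$. The losses become $\sigma$-Lipschitz, the iterates with step size $\tau$ are $s\vz_t$, and errors are multiplied by $s^2/\tau=\tau\sigma^2/(4G^2)$.\qed

\section{Proofs for Section~\ref{sec:lasso}}\label{app:lasso}

\subsection{Proof of Lemma~\ref{lem:lift}}
The formula for $\Phi(\hat\vx)$ follows from the definition of a lift. For the inequality, write $\vw=B^2\vv$, $\delta_1=\dist(\vw,\mathcal A)$, $\delta_2=\|\vw_-\|_1$ and $\delta=\delta_1+\delta_2$. All entries of $\vw'=\proj_{\mathcal A}(\vw)$ are at least $-\delta$. Hence
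\[
\vw''=\frac{\vw'+d_1\delta\,\vw^\circ}{1+d_1\delta}\in W,\qquad\|\vw'-\vw''\|=d_1\delta\,\|\vw''-\vw^\circ\|\le d_1^{3/2}\delta .
\]
It follows that $\dist(\vw,W)\le B^2\delta$ and $\dist(M(\vw),C)\le B^3\delta$.

The vector $\vn=\nabla F(\hat\vy)$ is normal to $C$ at $\proj_C(\hat\vy)$ and has norm at most $B$. Therefore
\begin{align*}
\tfrac12\|\vy-M(\vw)\|^2&\ge\ip\vn{\vy-M(\vw)}-\tfrac12\|\vn\|^2\\
&=F(\hat\vy)+\ip\vn{\vy-\hat\vy}+\ip\vn{\proj_C(\hat\vy)-M(\vw)}\\
&\ge F(\hat\vy)+\ip\vn{\vy-\hat\vy}-B^4(\delta_1+\delta_2).
\end{align*}
The last term of \eqref{eq:Phi} is at least $2B^4\delta_2$. The second term satisfies $\frac12B^{12}\delta_1^2\ge B^4\delta_1-1/(2B^4)$. Adding these bounds and the third term of \eqref{eq:Phi} proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:sim}}
\emph{Step 1: the solution.} By \eqref{eq:h} and \eqref{eq:par},
\[
0\le\Psi(\vx)-\Phi(\vx)\le\varepsilon B^{14}\|\vx\|^2\le B^{-6}\|\vx\|^2 .
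\]
At a lift, this difference is at most $9/B^4$. Any two lifts are within distance $6B$. Lemma~\ref{lem:lift} therefore gives, for every lift $\hat\vx$ of an admissible $\hat\vy$,
\begin{equation}\label{eq:approx}
\Psi(\vx)-\Psi(\hat\vx)\ge\ip{\nabla F(\hat\vy)}{\vy-\hat\vy}-28/B^2\qquad\text{for all }\vx=(\vy,\vv).
\end{equation}
Since $\nabla F(\hat\vy_0)=-\bar\vc/n$ and $\alpha=n\beta$, the same lemma at $\hat\vx_0$ gives
\[
h(\vx)-h(\hat\vx_0)\ge\frac\alpha{2B^4}\big(\|\vx-\hat\vx_0\|^2-19\big).
\]
The third term of \eqref{eq:Phi} makes $h$ strongly convex. Its minimizer is thus unique and satisfies $\|\vx^*-\hat\vx_0\|^2\le19$.

\emph{Step 2: a reference sequence.} Let $\eta_t$ be the indicator that iteration $t$ draws an outlier. Set $\vk_t=\vc_i$ if it draws outlier $i$, and $\vk_t=0$ otherwise. Define
\[
\hat\vy_{t+1}=\hat\vy_t-\alpha\nabla F(\hat\vy_t)-\vk_t,\qquad\delta_t=\dist(\hat\vy_t,C).
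\]
Then $\delta_0\le G/n$ and $\delta_{t+1}\le(1-\alpha)\delta_t+G\eta_t$. Since $\E\eta_t=\beta=\alpha/n$, induction gives $\E\delta_t\le G/n$.

At a regular step, $\hat\vy_t$ moves along the segment to its projection, so the projection does not change. At an outlier step, nonexpansiveness of the projection gives
\[
\|\proj_C(\hat\vy_{t+1})-\vz_{\nu_{t+1}}\|\le\|\proj_C(\hat\vy_t)-\vz_{\nu_t}\|+\delta_t .
\]
The variables $\eta_t$ and $\delta_t$ are independent. Hence
\begin{equation}\label{eq:ref}
\E\|\hat\vy_T-\vz_{\nu_T}\|\le\E\delta_T+\sum_{t<T}\E[\eta_t\delta_t]\le(1+\beta T)\,G/n\le G .
\end{equation}
While $\nu_t\le n+1$, the point $\hat\vy_t$ is admissible. Choose a lift $\hat\vx_t=(\hat\vy_t,\hat\vv_t)$ as a function of the first $t$ iterations, keeping $\hat\vv_t$ unchanged at regular steps. Then $\|\hat\vv_{t+1}-\hat\vv_t\|\le\eta_t/n$.

\emph{Step 3: one iteration.} Work on the event $\{\nu_t\le n\}$. Put $\ve_t=\vx_t-\hat\vx_t$ and $V_t=1+\|\ve_t\|^2$, so that $\|\vx_t\|\le4B\sqrt{V_t}$.

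Write the sampled gradient as $(\vk_t,0)+\alpha\vq_t$. By \eqref{eq:h}, $\E_t\vq_t=\nabla\Psi_0(\vx_t)$, where $\Psi_0=\Psi-B^6\|\cdot\|_1$ is a convex quadratic. At a regular step, $\|\vq_t\|\le P\sqrt{V_t}$. At an outlier step, $\alpha\|\vq_t\|\le\varepsilon G^2\|\vx_t\|\le\sqrt{V_t}/n$.

The algorithm applies $\prox_{\alpha R_t}$, where $R_t(\vx)=B^6\|\vx\|_1$ for \eqref{eq:spgd} and $R_t(\vx)=dB^6|x^{(j_t)}|$ for \eqref{eq:ripm}. In both cases $R_t$ is convex and $P$-Lipschitz, and $\E_tR_t=B^6\|\cdot\|_1$. For some $\vs_t\in\partial R_t(\vx_{t+1})$, we have
\begin{align*}
\vx_{t+1}&=\vx_t-(\vk_t,0)-\alpha(\vq_t+\vs_t),\\
\ve_{t+1}&=\ve_t-\alpha\big(\vq_t+\vs_t-(\nabla F(\hat\vy_t),0)\big)-(0,\hat\vv_{t+1}-\hat\vv_t).
\end{align*}
The preceding bounds, together with $\E_t\eta_t=\beta\le\alpha$, imply
\begin{equation}\label{eq:moves}
\E_t\|\vx_{t+1}-\vx_t\|\le P\alpha V_t,\qquad\E_t\|\ve_{t+1}-\ve_t\|^2\le(P\alpha^2+8\beta/n^2)V_t .
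\end{equation}
Convexity of $\Psi_0$ gives $\E_t\ip{\vq_t}{\ve_t}\ge\Psi_0(\vx_t)-\Psi_0(\hat\vx_t)$. For the proximal term, we use the Lipschitz decoupling of \cite{Ber,VFA}:
\[
\ip{\vs_t}{\ve_t}\ge R_t(\vx_{t+1})-R_t(\hat\vx_t)+\ip{\vs_t}{\vx_t-\vx_{t+1}}\ge R_t(\vx_t)-R_t(\hat\vx_t)-P\|\vx_{t+1}-\vx_t\|.
\]
Take conditional expectations, add these two inequalities, and apply \eqref{eq:approx} and \eqref{eq:moves}. This yields
\[
\E_t\big\langle\vq_t+\vs_t-(\nabla F(\hat\vy_t),0),\ \ve_t\big\rangle\ge-28/B^2-P\alpha V_t .
\]
Also, $2\|\ve_t\|\,\E_t\|\hat\vv_{t+1}-\hat\vv_t\|\le(\beta/n)V_t$. Expanding $\|\ve_{t+1}\|^2$ now gives
\[
\E_tV_{t+1}\le\Big(1+\frac{56\alpha}{B^2}+\frac{9\beta}n+P\alpha^2\Big)V_t\le\Big(1+\frac{66}T\Big)V_t .
\]
The last inequality uses $\alpha\le n^2/T$, $\beta\le n/T$, $B\ge n$ and \eqref{eq:par}.

\emph{Step 4: conclusion.} The events $\{\nu_t\le n\}$ decrease with $t$, and Step~1 gives $V_0\le20$. Thus $\E[V_T\,\ind\{\nu_T\le n\}]\le20e^{66}$. Since $\|\vy_T-\hat\vy_T\|\le V_T$, combining this with \eqref{eq:ref} proves the lemma.\qed

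\subsection{Proof of Theorem~\ref{thm:lasso}}
\emph{The error.} The count $\nu_T$ is binomial with mean $n-\ell^2$ and variance at most $n$. By Chebyshev's inequality, $n-2\ell^2\le\nu_T\le n$ with probability at least $1-1/\ell$. Given any value $\nu_T\le n$, the outlier labels are independent and uniform, so they are distinct with probability at least $1-1/n$. When both events hold, Theorem~\ref{thm:poly}(i) gives
\[
\ip{\bar\vc}{\vz_{\nu_T}-\vz_0}\ge\tfrac13\ln(\ell/3).
\]
By Lemma~\ref{lem:sim} and Markov's inequality, for large $\ell$ we therefore have, with probability at least $9/10$,
\[
\ip{\bar\vc}{\vy_T-\vz_0}\ge\tfrac13\ln\ell-O(1).
\]
Now $\Psi\ge0$, $\Psi(\hat\vx_0)\le\|\bar\vc\|^2/(2n^2)+9/B^4$, and $\hat\vy_0=\vz_0-\bar\vc/n$. On the same event, \eqref{eq:h} gives
\begin{equation}\label{eq:gap}
h(\vx_T)-h^*\ge h(\vx_T)-h(\hat\vx_0)\ge\beta\big(\ip{\bar\vc}{\vy_T-\vz_0}-1\big)\ge\frac\beta4\ln\ell ,
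\end{equation}
provided $Q_0$, and hence $\ell$, is large enough.

\emph{The size of the data.} An outlier has squared feature norm at most $\varepsilon G^2=\tau L$. A regular row has squared feature norm at most $P\alpha\le\tau L$. Since $\Phi(0)\le B^{13}$ and $2n\le B$, the mean squared response is
\[
2h(0)=\frac{2\beta}\varepsilon+2\alpha\Phi(0)\le\frac{2\beta}\varepsilon+\beta B^{14}\le\frac{3\beta}\varepsilon .
\]
Moreover, $(d\lambda)^2\le P\alpha^2\le1/T\le\beta$ and $d\le2B\le Q$.

\emph{Rescaling.} Let $s^2=\tau^2\sigma^2/(3\beta G^2)$ and replace the data by
\[
\va_i/\sqrt\tau,\qquad sb_i/\sqrt\tau,\qquad s\lambda/\tau .
\]
The new objective is $\frac{s^2}\tau h(\cdot/s)$, and the iterates of either method with step size $\tau$ are $s\vx_t$. The new features have squared norm at most $L$. The new mean squared response is at most $3\beta s^2/(\tau\varepsilon)=\sigma^2/L$, and the new penalty satisfies $d\lambda\le\sigma$. The bound \eqref{eq:gap} becomes $\tau\sigma^2\ln\ell/(12G^2)$. Since $\ell=\lfloor Q^\gamma\rfloor\ge Q^{\gamma/2}$ for large $Q$, the theorem holds with $c=\gamma/(24G^2)$.\qed

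\subsection{Proof of Corollary~\ref{cor:tune}}
Let $\tau_0=D/(\sigma\sqrt{T\ln T})$. We distinguish three ranges of $\tau$.

If $\tau\le\tau_0$, take $d=N=1$, $\lambda=0$, $f(x)=\mu x^2/2$ with $\mu=\min\{L,1/(2\tau T)\}$, and $x_0=D$. Then $x_T\ge D/2$. The error is at least $\mu D^2/8$, which is at least $\frac1{16}\sigma D\sqrt{\ln T/T}$ for large $T$.

If $\tau_0\le\tau\le T^{-1/8}/L$, then $Q\ge T^{1/8}$ for large $T$. Theorem~\ref{thm:lasso} gives expected error $\Omega(\tau_0\sigma^2\ln T)$, as required.

If $\tau\ge T^{-1/8}/L$, take $d=1$, $\lambda=0$, $x_0=0$, and the two rows $(\sqrt L,\pm\sigma/\sqrt L)$. The last step alone gives $\E x_T^2\ge\tau^2\sigma^2$. The expected error is at least $\sigma^2T^{-1/4}/(2L)$, which exceeds the claimed bound for large $T$.\qed

\section{Proof of Proposition~\ref{prop:ls}}\label{app:ls}
Let $\vx^*$ be the solution closest to $\vx_0$. Write $H_i=\va_i\va_i^\top$, $H=\E H_i$, $\ve_t=\vx_t-\vx^*$, and $r_t=\frac12\E\ip{\ve_t}{H\ve_t}$ for the expected error. Since $H_i^2\preceq LH_i$, we have $\E\|H_{i_t}\ve_t\|^2\le2Lr_t$. Hence
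\[
\E\|\ve_{t+1}\|^2\le\E\|\ve_t\|^2-4\tau r_t+2\tau^2\sigma^2+4\tau^2Lr_t .
\]
As $\tau L\le1/2$, summing gives $\sum_{t<T}r_t\le D_*^2/(2\tau)+T\tau\sigma^2$.

Now unroll the recursion
\[
\ve_{t+1}=(I-\tau H)\ve_t-\tau\nabla f_{i_t}(\vx^*)-\tau(H_{i_t}-H)\ve_t .
\]
This writes $\ve_T$ as a deterministic term plus two sums of martingale differences. Every eigenvalue $\mu\in[0,L]$ of $H$ satisfies
\[
\mu(1-\tau\mu)^{2T}\le\frac1{4\tau T},\qquad\tau\sum_{j\ge0}\mu(1-\tau\mu)^{2j}\le1,\qquad\mu(1-\tau\mu)^{2j}\le L .
\]
Apply these bounds to the three terms, in that order, and use $\tau^2L^2T\le1/4$:
\[
r_T\le\frac32\Big[\frac{D_*^2}{4\tau T}+\tau\sigma^2+2\tau^2L^2\sum_{t<T}r_t\Big]\le\frac32\Big[\frac{D_*^2}{2\tau T}+\frac32\tau\sigma^2\Big]\le\frac{D_*^2}{\tau T}+3\tau\sigma^2 .
\]
This is the stated bound.\qed

\end{document}
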